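# Polynomial Lower Bounds for Least Median of Squares and Affine Degeneracy in Algebraic Decision Trees

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove unconditional lower bounds for computing the least median of squares (LMS) estimator of $n$ points in $\mathbb{R}^d$, and for deciding whether $d+1$ of the points lie on a hyperplane. For every fixed $d\ge4$, algebraic decision trees of any constant degree need depth $\Omega(n^{6/5})$ for both problems. The same bound holds for $d\ge3$ if the tests have arbitrary degree but each reads a constant number of points. In large fixed dimension, the bound in both models rises to $n^{2^{\Omega(\sqrt{\log d})}}$, so no single polynomial suffices for all dimensions. To our knowledge, the best earlier bound for trees of arbitrary constant degree was $\Omega(n\log n)$ in every fixed dimension.

**Keywords:** LMS regression, affine degeneracy, algebraic decision trees, lower bounds

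## 1. INTRODUCTION

Rousseeuw's LMS estimator [17] fits a hyperplane to data of which nearly half may be corrupt. Geometrically, it bisects a slab of least vertical height that covers half of the points. More generally, one asks for a shortest slab covering $k$ of $n$ given points in $\mathbb{R}^d$. This takes $O(n^2)$ time in the plane [7]. Erickson, Har-Peled, and Mount [10] gave a randomized $O(n^d\log n)$-time algorithm for every fixed $d$.

Their evidence that this cost is necessary is a reduction from the *affine degeneracy problem*, which asks whether some hyperplane contains $d+1$ of $n$ given points. It rests on the following conjecture.

**Conjecture 1.1** *For fixed $d$, affine degeneracy of $n$ points in $\mathbb{Z}^d$ has worst-case complexity $\Omega(n^d)$.*

Erickson and Seidel [11, 9] proved this bound for algorithms restricted to orientation tests. As noted in [10], such algorithms cannot compare two slabs, so they cannot compute the LMS estimator at all. For general algebraic decision trees, the known bound is $\Omega(n\log n)$, obtained by counting connected components [19, 6]. Counting cannot give more, since polynomially many constant-degree surfaces cut $\mathbb{R}^{dn}$ into only $2^{O(n\log n)}$ cells.

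Later work gave reasons to doubt that the restricted bounds extend. For $r$-SUM, there are strong lower bounds against very sparse linear tests [8, 1]. Yet Kane, Lovett, and Moran [14] solve that problem with $O(n\log^2n)$ tests on $2r$ numbers each, for fixed $r$. Collinearity has subquadratic decision trees when the points lie on a few algebraic curves [4]. Alman and Vassilevska Williams [2] have now refuted the 3SUM hypothesis itself. Fischer [12] recovers many geometric lower bounds from a different hypothesis, but lists those of [9, 10] among the ones his argument does not cover.

In this paper we show that LMS and affine degeneracy do not share the near-linear decision trees of $r$-SUM. We call the number of points that a test reads its *arity*. We prove the following bounds on depth for both problems, with $d$ fixed.

* Trees of degree $D$ for $d\ge4$, and trees of arity $D$ for $d\ge3$, need depth $\Omega((n/D^2)^{6/5})$.
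* For every $C$ there are a dimension $d$ and a constant $\gamma>0$ for which trees of degree or arity at most $n^\gamma$ need depth $\Omega(n^C)$. One can take $C=2^{\Omega(\sqrt{\log d})}$.

The bounds hold for integer inputs. With one more dimension, and with repeated points allowed, they also hold for approximating the LMS height within any factor. Both models allow orientation tests, comparisons of slabs, and every other fixed polynomial predicate on a constant number of points. Some restriction on the tests is necessary, because $O(n\log n)$ unrestricted polynomial tests suffice by a theorem of Grigoriev [13].

We do not reach the exponent $d$ of Conjecture 1.1. We prove nothing for the plane, or for algebraic computation trees.

Like Erickson and Seidel, we use an adversary that perturbs a highly degenerate configuration and then flattens one simplex without the algorithm noticing. The new ingredient is a way to flatten a simplex by moving many points at once. Almost every small set of points sees this motion as a harmless change of parameters, although different small sets need different parameters to explain it.

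Section 3 turns this idea into a lower bound criterion. Section 4 builds the motion from the edge directions of a planar drawing of a sparse graph. Section 5 gives a recursive construction for high dimensions. Its masking identity is inspired by Beaver's multiplication triples [5] and by functional encryption for quadratic functions [3], and its sparse matrices follow Siegel's use of expanders in hashing [18]. Section 6 derives the lower bounds.

## 2. NOTATION AND TERMINOLOGY

The last coordinate direction is *vertical*. A *slab* is the closed region between two parallel hyperplanes. Its *height* is their vertical distance, which is infinite if they are vertical. We write $\mathrm{ht}(P,k)$ for the least height of a slab covering $k$ points of $P$. Standard basis vectors are written $\mathbf e_i$. Implicit constants may depend on $d$.

A *tree* is a finite ternary decision tree. Each internal node branches on the sign of a *test*, which is a nonzero real polynomial in the input coordinates. The tree has *degree* $D$ if every test has degree at most $D$. It has *arity* $D$ if every test involves at most $D$ input points. Neither condition implies the other.

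We consider two kinds of input. A sequence of *points* in $\mathbb{R}^d$ is degenerate if some $d+1$ of them are affinely dependent. A sequence of *vectors* in $\mathbb{R}^d$ is degenerate if some $d$ of them are linearly dependent.

A tree *overlooks* an input if the input is degenerate and no test on its path evaluates to zero. All nearby inputs then follow the same path.

## 3. HIDDEN DEFORMATIONS

An *$(n,m,c)$-adversary against arity $D$ in $\mathbb{R}^d$* consists of a nonempty open set $\Omega$ of real parameter vectors and the following sequences of $n$ vectors in $\mathbb{R}^d$.

* A *base* $\Phi(\omega,\varepsilon)$. It is polynomial in $\varepsilon$, and its coefficients are rational functions of $\omega$ defined throughout $\Omega$.
* *Deformations* $\Phi_j(\omega,s,\varepsilon)$, for $j=1,\dots,m$. Each is polynomial in $\varepsilon$, with coefficients continuous in $s\in\mathbb{R}$.

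We require two properties.

**Flipping.** For each $j$ and $\omega$, some fixed $d$ vectors of $\Phi_j$ have determinant $\varepsilon^\nu f(s)+O(\varepsilon^{\nu+1})$, where $\nu\in\{0,1\}$ and $f(s)f(-s)<0$ for $s\ne0$.

**Hiding.** For each set $Q$ of at most $D$ indices, all but at most $c$ deformations are *hidden* from $Q$. Here $\Phi_j$ is hidden from $Q$ if, for every $\omega\in\Omega$, every neighborhood $U$ of $\omega$, and all sufficiently small $|s|$, some $\omega'\in U$ satisfies
$$\Phi_j(\omega,s,\varepsilon)|_Q=\Phi(\omega',\varepsilon)|_Q\qquad\text{for all }\varepsilon .$$

We can increase $n$ by appending constant vectors. We can increase $d$ by one by giving every vector an extra zero coordinate and appending $\mathbf e_{d+1}$. We call both operations *padding*.

**Lemma 3.1** *Given such an adversary, every tree for $n$ vectors in $\mathbb{R}^d$ with arity $D$ and depth less than $m/c$ overlooks some input.*

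PROOF: Let $\delta$ be a variable ranging over $(\mathbb{R}^d)^n$. For each test $g$, the function $g(\Phi(\omega,\varepsilon)+\varepsilon^2\delta)$ is not identically zero. Expand it in powers of $\varepsilon$, and let $g_0(\omega,\delta)$ be the lowest coefficient that is not identically zero.

There are finitely many of these rational functions, so we can fix $(\omega,\delta)$ where none vanishes. Let $\pi$ be the path that branches at each test $g$ according to the sign of $g_0(\omega,\delta)$.

Choose a closed ball $U\subset\Omega$ around $\omega$ on which no $g_0(\cdot,\delta)$ vanishes. By compactness, for all small $\varepsilon>0$,
$$\operatorname{sign} g\bigl(\Phi(\omega',\varepsilon)+\varepsilon^2\delta\bigr)=\operatorname{sign} g_0(\omega,\delta)\quad\text{for all tests $g$ and all }\omega'\in U. \tag{1}$$

The path $\pi$ has fewer than $m/c$ tests. Hence some $\Phi_j$ is hidden from the index set of each of them. Choose $s_0>0$ so that each of these tests has a suitable $\omega'\in U$ whenever $|s|\le s_0$. The number $s_0$ does not depend on $\varepsilon$. By (1), all the inputs
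$$v(s)=\Phi_j(\omega,s,\varepsilon)+\varepsilon^2\delta,\qquad |s|\le s_0,$$
follow $\pi$, and no test on $\pi$ vanishes at any of them.

For small $\varepsilon$, the determinant in the flipping property has opposite signs at $v(s_0)$ and $v(-s_0)$. It therefore vanishes at some $v(s)$ in between. □

A low-degree test may read every point. Moving the points to widely separated scales removes this advantage.

**Lemma 3.2** *Given such an adversary, a tree of depth less than $m/c$ overlooks some input in each of the following cases.*

*(a) It has degree $D$, and its input is $n+1$ points in $\mathbb{R}^d$.*

*(b) It has arity $D$, and its input is $n$ points in $\mathbb{R}^{d-1}$.*

PROOF: (a) Fix the point $p_0$ so that no test becomes identically zero. Substitute $p_i=p_0+t_iv_i$ for $1\le i\le n$. Each test becomes
$$\sum_\gamma t_1^{\gamma_1}\cdots t_n^{\gamma_n}\,g_\gamma(v),\qquad \gamma_1+\dots+\gamma_n\le D,$$
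where $g_\gamma$ involves only the vectors $v_i$ with $\gamma_i>0$.

Set $t_i=t^{(D+1)^i}$. Distinct $\gamma$ now give distinct powers of $t$. Replacing each test by its leading coefficient in $t$ therefore gives a tree of arity $D$, which overlooks some $v$ by Lemma 3.1. For large $t$, the original tree overlooks $(p_0,\dots,p_n)$.

(b) Substitute $p_i=(v_{i,1},\dots,v_{i,d-1})/v_{i,d}$. Clear the denominators in each test by multiplying by even powers of them. The resulting tree has arity $D$, so it overlooks some $v$.

One vector of $v$ is a linear combination of $d-1$ others. Perturb the remaining vectors and the coefficients of this combination so that every $v_{i,d}$ is nonzero. The original tree overlooks the corresponding points. □

**Lemma 3.3** *Suppose that every tree for $n$ points in $\mathbb{R}^d$ with degree $D$ and depth less than $L$ overlooks some input. Then each such tree overlooks an integer input in which any $d$ points have affinely independent horizontal projections. Moreover, some nondegenerate integer input follows the same path. The same holds with arity in place of degree.*

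PROOF: Replace each test by its homogeneous part of highest degree. The new tree overlooks some $P$, in which one point is an affine combination of $d$ others.

Perturb the remaining points and the coefficients of this combination to rational values. The projection of the dependent point is unconstrained in this parametrization. We can therefore also make every $d$ projections affinely independent.

Choose a nondegenerate rational $P'$ close enough to $P$ to follow the same path. If $\lambda$ is a sufficiently large common multiple of all denominators, then $\lambda P$ and $\lambda P'$ have the required properties in the original tree. □

## 4. LOW DIMENSIONS

Our first adversary rests on the identity $(AT)B^\top=A(TB^\top)$ for sparse matrices $A$ and $B$. Each entry of the identity will be a vanishing determinant. The matrix $A$ will have a particular kernel vector whose presence no small set of rows reveals. That vector lets us violate a single entry.

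Call a graph *$D$-sparse* if every set of $i$ edges, with $1\le i\le D$, has at least $(i+3)/2$ distinct endpoints.

**Lemma 4.1** *If $V\ge400D$, there is a $D$-sparse graph with $V$ vertices and $E=\lfloor V^{3/2}/(6\sqrt D)\rfloor$ edges.*

PROOF: Include each edge independently with probability $p=1/(2\sqrt{VD})$. Any violation of sparsity contains $2v-2$ edges within a set of $v$ vertices, for some $4\le v\le D$. The expected number of these subgraphs is at most
$$\sum_{v=4}^D\Bigl(\frac{eV}{v}\Bigr)^v\Bigl(\frac{evp}{4}\Bigr)^{2v-2}
=\sum_{v=4}^D\frac{eV}{v}\Bigl(\frac{e^3v}{64D}\Bigr)^{v-1}<V .$$
Delete one edge from each. In expectation, at least $p\binom V2-V\ge E$ edges remain. Discard any surplus. □

We use the theorem of Pollaczek-Geiringer and Laman [16, 15]. Given positions $R_x\in\mathbb{R}^2$ for the vertices of a graph, its *rigidity matrix* has one row for each edge $xx'$. That row holds $R_x-R_{x'}$ in the two columns of $x$, holds $R_{x'}-R_x$ in those of $x'$, and is zero elsewhere. Suppose that every nonempty set of $i$ edges has at least $(i+3)/2$ endpoints. The theorem states that the rows are then linearly independent for all $R$ outside a proper algebraic set.

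**Lemma 4.2** *A $D$-sparse graph with $V$ vertices and $E$ edges yields a $(4EV,E^2,D^2)$-adversary against arity $D$ in $\mathbb{R}^4$.*

PROOF: Orient the edges. Index the coordinates of $\mathbb{R}^{2V}$ by pairs $(x,i)$, with $x$ a vertex and $i\in\{0,1\}$. For $\alpha\in\mathbb{R}^E$, define the $E\times2V$ matrix $A(\alpha)$ by
$$(A(\alpha)u)_a=(u_{x,0}-u_{x',0})+\alpha_a(u_{x,1}-u_{x',1}),\qquad a=(x,x').$$
For a drawing $R\in\mathbb{R}^{2V}$, put
$$\Delta_a=R_{x,1}-R_{x',1},\qquad \alpha_a(R)=-(R_{x,0}-R_{x',0})/\Delta_a .$$
Then $A(\alpha(R))R=0$.

Multiplying each row $a$ of $A(\alpha(R))$ by $\Delta_a$ gives the rigidity matrix of the drawing rotated by a right angle. So there is a nonempty open set $\Omega_0$ of drawings on which all $\Delta_a$ are nonzero and any $D$ rows of $A(\alpha(R))$ are independent.

The gradient of $\alpha_a(R)$ is $-1/\Delta_a$ times row $a$. Consequently:

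(∗) For any set $\mathcal A$ of at most $D$ edges, the map $R\mapsto\alpha(R)|_{\mathcal A}$ is a submersion on $\Omega_0$, and hence an open map.

Fix $R^*\in\Omega_0$, and put $\beta=\alpha(R^*)$ and $B=A(\beta)$.

*The vectors.* Let $\alpha\in\mathbb{R}^E$, $Z\in\mathbb{R}^{E\times2V}$, and $W\in\mathbb{R}^{2V\times E}$. For edges $a,b$, vertices $x,y$, and $z\in\{0,1\}$, define
$$\begin{aligned}
u(a,y,z)&=\bigl(-\alpha_a+\varepsilon Z_{a,(y,0)},\ \ 1,\ \ \varepsilon Z_{a,(y,1)},\ \ z\bigr),\\
w(b,x,z)&=\bigl(-\beta_b+\varepsilon W_{(x,0),b},\ \ \varepsilon W_{(x,1),b},\ \ 1,\ \ z\bigr).
\end{aligned}$$
There are $4EV$ of these vectors.

For edges $a=(x,x')$ and $b=(y,y')$, consider the determinant with rows
$$u(a,y,0),\quad u(a,y',1),\quad w(b,x,0),\quad w(b,x',1).$$
Write $\zeta_i=Z_{a,(y,i)}-Z_{a,(y',i)}$ and $\chi_i=W_{(x,i),b}-W_{(x',i),b}$. Subtract the second and third rows from the first, and add the fourth. The first row becomes $\varepsilon(\zeta_0-\chi_0,-\chi_1,\zeta_1,0)$. At $\varepsilon=0$, its cofactors are $(1,\alpha_a,\beta_b,0)$. The determinant is therefore
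$$\varepsilon\bigl(ZB^\top-A(\alpha)W\bigr)_{a,b}+O(\varepsilon^2). \tag{2}$$

*The base and the deformations.* The parameter is $\omega=(R,T)$, with $R\in\Omega_0$ and $T\in\mathbb{R}^{2V\times2V}$. The base uses
$$\alpha=\alpha(R),\qquad Z=A(\alpha)T,\qquad W=TB^\top .$$
For each ordered pair $(a,b)$ of edges there is a deformation, which uses
$$\alpha=\alpha(R)+s\,\mathbf e_a,\qquad Z=A(\alpha)T,\qquad W=TB^\top+s^2R\,\mathbf e_b^\top .$$

*Flipping.* In this deformation, $A(\alpha)R=s\Delta_a\mathbf e_a$. Hence (2) equals $-\varepsilon s^3\Delta_a+O(\varepsilon^2)$.

*Hiding.* Let $Q$ be a set of at most $D$ vectors. Let $\mathcal A$ be the set of edges indexing its $u$-vectors, and $\mathcal B$ the set indexing its $w$-vectors. We show that deformation $(a,b)$ is hidden unless $(a,b)\in\mathcal A\times\mathcal B$. This leaves at most $D^2$ exceptions.

Suppose $b\notin\mathcal B$. Then the change to $W$ does not affect $Q$. By (∗), for small $s$ there is an $R'$ near $R$ such that $\alpha(R')$ and $\alpha(R)+s\mathbf e_a$ agree on $\mathcal A$. Each row of $Z$ depends only on $T$ and the corresponding entry of $\alpha$. Thus $\omega'=(R',T)$ reproduces $Q$.

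Suppose instead that $a\notin\mathcal A$. Then the $u$-vectors in $Q$ are unchanged. The rows of $B$ indexed by $\mathcal B$ are independent, so there is a vector $\sigma$ such that $B\sigma$ and $\mathbf e_b$ agree on $\mathcal B$. Put $T'=T+s^2R\sigma^\top$. Since $A(\alpha(R))R=0$, replacing $T$ by $T'$ leaves the base matrix $Z$ unchanged. Also, $T'B^\top$ agrees with the deformed $W$ on the columns in $\mathcal B$. Thus $\omega'=(R,T')$ reproduces $Q$. □

**Corollary 4.3** *If $n/D^2$ exceeds a sufficiently large constant, there is an $(n,m,c)$-adversary against arity $D$ in $\mathbb{R}^4$ with $m/c=\Omega((n/D^2)^{6/5})$.*

PROOF: Take $V=\lfloor(n^2D)^{1/5}\rfloor$ in Lemma 4.1. Then $V\ge400D$, $4EV\le n$, and $E^2/D^2=\Omega((V/D)^3)$. Apply Lemma 4.2 and pad. □

## 5. HIGH DIMENSIONS

The deformations of Section 4 are indexed by pairs, and a test notices one only if it touches both members of the pair. We now replace pairs by longer strings.

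Fix $\kappa=2^t$ with $t\ge1$, and set
$$r=8\kappa^2,\qquad d_\kappa=2(2r+2)^t .$$
Let $q$ be a large integer and $\Sigma$ an alphabet of $q^\kappa$ letters. A *small box* in $\Sigma^\ell$ is a product $J_1\times\dots\times J_\ell$ of nonempty sets of at most $\sqrt q$ letters each.

Given functions $h_1,\dots,h_r:\Sigma\to[q]$, apply them to strings letter by letter. Let $H_\ell$ be the matrix with rows indexed by $\Sigma^\ell$ and columns indexed by $C_\ell=[r]\times[q]^\ell$. Its row $a$ has ones in the $r$ columns $(i,h_i(a))$ and zeros elsewhere.

**Lemma 5.1** *For large $q$, the functions can be chosen so that, for every $\ell\le\kappa$, the rows of $H_\ell$ in any small box are linearly independent.*

PROOF: We first obtain the following property. Every nonempty set of at most $\sqrt q$ letters has a member that collides with other members under fewer than $8\kappa$ of the functions.

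Choose the functions at random, and reveal their values on a set of $z\le\sqrt q$ letters one at a time. If the set violates the property, at least $4\kappa z$ of the $rz$ values repeat an earlier value of the same function. Each repetition has conditional probability at most $q^{-1/2}$. The total failure probability is thus at most
$$\sum_{z\ge1}q^{\kappa z}\,2^{rz}\,q^{-2\kappa z}<1 .$$

Now take any nonempty set of strings in a small box. Apply the property to their first letters, and keep only the strings with the selected letter. Repeat at each later position, until one string $a$ remains.

Fewer than $8\kappa\ell\le r$ functions cause a collision for a selected letter at its own step. Let $h_i$ be a function that causes none. It separates $a$ from every other string in the set, at the position where that string was discarded. So $a$ is the only row of the set with a one in column $(i,h_i(a))$. Hence the set is not the support of a linear dependence. □

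### 5.1 The tables

For each power of two $\ell\le\kappa$, we define a table of real numbers $\mathrm{Tab}_\ell(a,s,M;\omega)$. Here $a\in\Sigma^\ell$, $s\in\mathbb{R}$, $M\in\mathbb{R}^{C_\ell}$, and $\omega$ is a list of free real parameters. We say that the table *represents* the vector
$$s\,\mathbf e_a+H_\ell M .$$
Each cell of the table is labeled by a position in $[\ell]$ and a letter.

For $\ell=1$, the table is the represented vector itself, and $\omega$ is empty. The cell for letter $x$ has label $(1,x)$.

For length $2\ell$, write the string as $ab$ with $a,b\in\Sigma^\ell$, and put $H=H_\ell$. Arrange $M\in\mathbb{R}^{C_{2\ell}}$ as a $C_\ell\times C_\ell$ matrix $\widehat M$. Its entry in row $(i,x)$ and column $(i,y)$ is $M_{(i,xy)}$, and its other entries are zero. Using the real cube root, put
$$\xi=s^{1/3}\mathbf e_a,\qquad \eta=s^{2/3}\mathbf e_b .$$
Viewed as a $\Sigma^\ell\times\Sigma^\ell$ matrix, the vector to be represented is $\xi\eta^\top+H\widehat MH^\top$.

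Introduce new parameters $R,S\in\mathbb{R}^{C_\ell}$ and $T\in\mathbb{R}^{C_\ell\times C_\ell}$, and define
$$\begin{aligned}
X&=\xi+HR, &\qquad Z&=\xi S^\top+H\bigl(RS^\top+T-\widehat M\bigr),\\
Y&=\eta+HS, & W&=\eta R^\top-HT^\top .
\end{aligned}\tag{3}$$
Expanding gives the identity
$$XY^\top-ZH^\top-HW^\top=\xi\eta^\top+H\widehat MH^\top . \tag{4}$$

Equation (3) expresses $X$ and each column of $Z$ in the form $s'\mathbf e_a+HM'$. Represent each of these vectors by a *left subtable* of length $\ell$. Likewise, represent $Y$ and each column of $W$ by a *right subtable*, using the string $b$.

The new table is the union of these subtables, with $\ell$ added to the positions in the labels of the right subtables. Its parameter list consists of $R,S,T$ and a separate list for each subtable.

By induction, every cell is continuous in $(s,M,\omega)$. At $s=0$, the table is polynomial in $(M,\omega)$ and does not depend on the string. We then write it as $\mathrm{Tab}^0_\ell(M;\omega)$.

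**Lemma 5.2** *A table of length $\kappa$ has at most $(4r)^tq^{2\kappa-1}$ cells. There is a single formula over $+,-,\times$ with $(2r+2)^t$ leaves that gives any entry of the represented vector when applied to suitable cells. The choice of cells depends only on the index of the entry.*

PROOF: A table of length one has $q^\kappa$ cells. Passing from $\ell$ to $2\ell$ multiplies the size by $2(1+rq^\ell)\le4rq^\ell$. By (4), each entry at length $2\ell$ is the product of two entries at length $\ell$, minus $2r$ further entries at length $\ell$. □

A cell with label $(i,x)$ *belongs* to the box $J_1\times\dots\times J_\ell$ if $x\in J_i$. The next lemma says that these cells reveal nothing beyond the represented entries in the box.

**Lemma 5.3** *Fix $a\in\Sigma^\ell$ and a small box $J$. There is a continuous map $\omega'=\psi(s,M,M',\omega)$ with $\psi(0,M,M,\omega)=\omega$ and the following property. If $s\mathbf e_a+H_\ell M$ and $H_\ell M'$ agree on $J$, then $\mathrm{Tab}_\ell(a,s,M;\omega)$ and $\mathrm{Tab}^0_\ell(M';\omega')$ agree on all cells belonging to $J$.*

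PROOF: For length one, the conclusion is the hypothesis.

For length $2\ell$, use the notation of (3) and write $J=\mathcal A\times\mathcal B$. Let $A$ and $B$ consist of the rows of $H$ in $\mathcal A$ and $\mathcal B$. By Lemma 5.1, they have right inverses $A^+$ and $B^+$. Put
$$\rho=A^+(\xi|_{\mathcal A}),\qquad \sigma=B^+(\eta|_{\mathcal B}),\qquad K=\widehat{M'}-\widehat M-\rho\sigma^\top .$$
The hypothesis says exactly that $AKB^\top=0$. Define
$$R'=R+\rho,\qquad S'=S+\sigma,\qquad T'=T-R\sigma^\top+A^+AK .$$

Let $X',Y',Z',W'$ be given by (3) with $s=0$ and with $R',S',T',M'$ in place of $R,S,T,M$. Restricting to rows, we have $X'|_{\mathcal A}=X|_{\mathcal A}$ and $Y'|_{\mathcal B}=Y|_{\mathcal B}$. Furthermore,
$$\begin{aligned}
Z'|_{\mathcal A}&=A\bigl(R'S'^\top+T'-\widehat{M'}\bigr)=A\bigl(\rho S^\top+RS^\top+T-\widehat M\bigr)=Z|_{\mathcal A},\\
W'|_{\mathcal B}&=-BT^\top+B\sigma R^\top-\bigl(A^+AKB^\top\bigr)^\top=W|_{\mathcal B}.
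\end{aligned}$$

Thus every left subtable satisfies the inductive hypothesis on $\mathcal A$, and every right subtable satisfies it on $\mathcal B$. The subtables have separate parameter lists, so induction supplies the rest of $\omega'$.

All these formulas are continuous. When $s=0$ and $M'=M$, the quantities $\rho,\sigma,K$ vanish, so no parameter changes. □

### 5.2 From tables to vectors

We use a form of Valiant's simulation of formulas by determinants [20].

**Lemma 5.4** *Up to sign, a formula over $+,-,\times$ with $L$ variable leaves is the determinant of a matrix of order at most $2L$, each of whose rows is an affine function of at most one leaf.*

PROOF: Push all minus signs to the leaves. Turn each leaf into a directed path of two edges, weighted by $1$ and by the signed variable. Compose these graphs in parallel for sums and in series for products.

The result is acyclic and has at most $2L+1$ vertices. If $G$ is its weighted adjacency matrix, then $\det(I-G)=1$, and the formula is the source-to-sink entry of $(I-G)^{-1}$. By Cramer's rule, this entry is a minor of $I-G$ up to sign. Variables occur only in the rows of the midpoints of the leaf paths, one in each row. □

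**Lemma 5.5** *For large $n$ and $D=O(n^{1/(4\kappa)})$, there is an $(n,m,c)$-adversary against arity $D$ in dimension $d_\kappa$ with $m/c=\Omega(n^{\kappa/2})$.*

PROOF: Choose the largest $q$ with $d_\kappa(4r)^tq^{2\kappa-1}\le n$. Then $q=\Theta(n^{1/(2\kappa-1)})$, so $D\le\sqrt q$ for large $n$.

Apply Lemma 5.4 to the formula of Lemma 5.2, and extend the matrix by an identity block to order $d_\kappa$. For each row of this matrix and each cell of a table, create the vector obtained by substituting the cell for the row's variable, if it has one. This gives at most $n$ vectors, each depending on at most one cell. Pad to exactly $n$.

The base is obtained from $\mathrm{Tab}^0_\kappa(0;\omega)$. For each $a\in\Sigma^\kappa$, a deformation is obtained from $\mathrm{Tab}_\kappa(a,s,0;\omega)$. Nothing depends on $\varepsilon$, and $m=q^{\kappa^2}$.

The deformed table represents $s\mathbf e_a$. The formula for entry $a$ therefore gives $d_\kappa$ vectors with determinant $\pm s$. This proves flipping.

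Any $D$ vectors depend on at most $D$ cells, and these all belong to some small box $J$. If $a\notin J$, then Lemma 5.3 with $M=M'=0$ shows that deformation $a$ is hidden. We may therefore take $c=q^{\kappa/2}$, and
$$m/c=q^{\kappa^2-\kappa/2}=(q^{2\kappa-1})^{\kappa/2}=\Omega(n^{\kappa/2}).\qquad\square$$

## 6. HARDNESS RESULTS

Throughout this section $d$ is fixed, and trees need only be correct on integer inputs.

### 6.1 Affine Degeneracy

**Theorem 6.1** *Consider a tree that decides whether $n$ points in $\mathbb{Z}^d$ are affinely degenerate.*

*(a) Suppose the tree has degree $D$ and $d\ge4$, or has arity $D$ and $d\ge3$. If $n/D^2$ exceeds a sufficiently large constant, its depth is $\Omega((n/D^2)^{6/5})$.*

*(b) Let $\kappa\ge2$ be a power of two, and suppose $d\ge2(16\kappa^2+2)^{\log_2\kappa}$. If the tree has degree or arity $O(n^{1/(4\kappa)})$, its depth is $\Omega(n^{\kappa/2})$.*

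PROOF: Take the adversary of Corollary 4.3 or Lemma 5.5 with $n-O(1)$ vectors. For trees of bounded degree, pad it to $n-1$ vectors in dimension $d$. For trees of bounded arity, pad it to $n$ vectors in dimension $d+1$.

By Lemma 3.2, every tree of depth less than $m/c$ overlooks an input. By Lemma 3.3, it sends a degenerate and a nondegenerate integer input to the same leaf. □

**Corollary 6.2** *For large fixed $d$, trees of any constant degree or arity for affine degeneracy have depth $\Omega(n^C)$, where $C=2^{\sqrt{(\log_2d)/2}-4}$.*

PROOF: Take $\kappa=2^t$ with $t=\lfloor\sqrt{(\log_2d)/2}\rfloor-2$. Then $d_\kappa\le2^{2t^2+5t+1}\le d$ and $\kappa/2\ge C$. □

### 6.2 Exact Height

A tree *finds a shortest slab* if each leaf lists $k$ input points that lie in a slab of height $\mathrm{ht}(P,k)$, for every integer input $P$ reaching that leaf. The next proof adapts the doubling reduction of [10].

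**Theorem 6.3** *Both parts of Theorem 6.1 hold for trees that find a shortest slab covering $k$ of $n$ points, with $\min\{k,n-k\}$ replacing $n$ in the hypotheses and the bounds. In particular, they hold for the LMS estimator, where $k=n/2+O(1)$.*

PROOF: Let $n'=\min\{k-d-1,\ n-k+d+1\}$. Given $n'$ points $P$ and a large integer $\tau$, build an instance from $P$, a copy of $P$ raised by $2\tau$, and $n-2n'$ extra points on the vertical axis. The extra points are placed as follows.

* Case 1: $n'=k-d-1$. They have heights $\tau^2,2\tau^2,3\tau^2,\dots$.
* Case 2: otherwise. They have heights $\tau+1,\tau+2,\dots$. In this case $k=n'+(d+1)+(n-2n')$.

Convert the given tree into a tree for $P$. Replace each test by its leading coefficient in $\tau$, and bypass tests that become identically zero by taking their zero branches. This increases neither degree nor arity.

At each leaf that lists both copies of at least $d+1$ points of $P$, append the orientation test of $d+1$ such points. We may assume that the bound on degree or arity is at least $d+1$, since this affects only constants.

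Suppose the new tree has depth below the bound of Theorem 6.1 for $n'$ points. By the proof of that theorem, it overlooks an integer input $P$ as in Lemma 3.3. Some hyperplane $h$ contains $d+1$ points of $P$. It is not vertical, because any $d$ of their projections are affinely independent. For large $\tau$, the constructed instance follows the corresponding path in the given tree.

For large $\tau$, the slab of height $2\tau$ with lower boundary $h$ contains at least one copy of every point of $P$. It contains both copies of the points on $h$, and in Case 2 it contains all the extra points. It therefore covers at least $k$ points. So the points listed at the leaf lie in a slab $\sigma$ of height at most $2\tau$. If $\sigma$ contains both copies of a point of $P$, that point lies on its lower boundary.

We claim that both copies of at least $d+1$ points are listed. In Case 2 this follows by counting.

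In Case 1, $\sigma$ contains at most one extra point, so both copies of at least $d$ points are listed. The lower boundary of $\sigma$ thus passes through $d$ points of $P$. It is one of finitely many non-vertical hyperplanes that do not depend on $\tau$. For large $\tau$, the slab then contains no extra point, and the claim again follows by counting.

The leaf therefore has an appended orientation test, and that test vanishes on $P$. This contradicts the assumption that $P$ is overlooked. □

### 6.3 Approximate Height

**Theorem 6.4** *Let $k\ge d+2$ and $1\le F<\infty$. Consider a tree that, given any sequence $P$ of $n$ points in $\mathbb{Z}^{d+1}$ with repetitions allowed, lists $k$ points lying in a slab of height at most $F\cdot\mathrm{ht}(P,k)$. Both parts of Theorem 6.1 hold for this tree, with the same conditions on $d$ and with $n-k$ replacing $n$.*

PROOF: Given $n-k+d+1$ points $p_i\in\mathbb{Z}^d$, form the instance consisting of the points $(1,p_i)$ and $k-d-1$ copies of the origin. Substitute this instance into the tree, and bypass tests that become identically zero. Every leaf lists at least $d+1$ of the points $(1,p_i)$. Append the orientation test of $d+1$ of the corresponding $p_i$.

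If the new tree has depth below the claimed bound, it overlooks an integer input with $d+1$ points on a non-vertical hyperplane. The constructed instance then has $k$ points on a non-vertical hyperplane through the origin, so its optimal height is zero.

The listed points must therefore also lie on a non-vertical hyperplane. This meets $\{x_1=1\}$ in a $(d-1)$-flat, so the appended test vanishes. That is a contradiction. □
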